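# A SHORT PROOF THAT TWO-VARIABLE CONDITIONAL METROPOLIS–HASTINGS SAMPLERS WITH BOUNDED WEIGHTS INHERIT GEOMETRIC ERGODICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones, Roberts and Rosenthal showed that a two-variable conditional Metropolis–Hastings sampler with a bounded weight function is geometrically ergodic whenever the corresponding Gibbs sampler is. We give a short, self-contained proof under the same assumptions. It runs Doeblin's contraction argument in $L^2$, and it does not use the equivalence between spectral gaps and geometric ergodicity on which earlier proofs rest. No small sets, drift conditions, renewal theory, or spectral theorem are needed.

*Keywords:* Markov chain Monte Carlo; Metropolis-within-Gibbs; geometric ergodicity; Doeblin's argument

2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J22; 65C40

## 1. Introduction

Markov chain Monte Carlo algorithms often update a multivariate state one component at a time. When a conditional distribution cannot be sampled directly, its Gibbs update is commonly replaced by a Metropolis–Hastings update. One would like to know that this substitution preserves geometric ergodicity.

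Consider a target distribution $\pi$ on $\mathcal X\times\mathcal Y$ with conditional densities $f_{X|Y}$ and $f_{Y|X}$, and a proposal density $q(x'\mid x,y)$. From the state $(x,y)$, the *conditional Metropolis–Hastings* (CMH) sampler moves as follows.

**Algorithm 1.** (*One iteration of the CMH sampler.*)

1. Generate $y'$ from $f_{Y|X}(\cdot\mid x)$.
2. Generate $x'$ from $q(\cdot\mid x,y')$. Move to $(x',y')$ with probability
$$\alpha(x',x,y')=1\wedge\frac{f_{X|Y}(x'\mid y')\,q(x\mid x',y')}{f_{X|Y}(x\mid y')\,q(x'\mid x,y')},$$
and to $(x,y')$ otherwise.

The choice $q=f_{X|Y}$ gives the deterministic-scan Gibbs sampler (DUGS). The main result of Jones, Roberts and Rosenthal [6, Theorem 5] says that, if the weight function $w=f_{X|Y}/q$ is bounded and DUGS is geometrically ergodic, then so is the CMH sampler. Here geometric ergodicity means geometric convergence in total variation from $\pi$-almost every starting point.

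The proof in [6] passes to the embedded $X$-chains, shows that they are reversible, compares their spectral gaps, and returns to the joint chains by de-initialisation [16]. It uses, in both directions, the theorem that a reversible chain is geometrically ergodic if and only if it has a spectral gap [15], [17]. Qin and Jones [12, Lemma 2.2] observed that the comparison of norms requires no reversibility, but they too appeal to [17] to reach total variation [12, Proposition 3.5]. More general $L^2$ comparisons are given in [1], [8], and [13].

In these arguments the deep step leads from an $L^2$ bound to a total variation bound at individual starting points. This step can fail without irreducibility [3]. Its standard proof goes through small sets and renewal theory [10], [11]; see [4] and [7] for the chain of implications.

We replace that step by one inequality. Write $P$ and $Q$ for the CMH and Gibbs kernels, and put $\Pi(z,\cdot)=\pi$. Bounded weights give $P^N=\varepsilon Q^N+R$ with $\varepsilon>0$ and $R\ge0$. Hence
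$$|P^Ng|\le\big(\varepsilon\,|Q^N-\Pi|+R\big)|g|\qquad\text{whenever }\pi(g)=0 .$$
The kernel on the right is nonnegative, so its powers control all bounded test functions simultaneously. Its $L^2$ norm is less than 1 for large $N$, because the negative part of $Q^N-\Pi$ has a density bounded by 1. Summing a geometric series finishes the proof.

Several ingredients are borrowed. The domination $P\ge\delta Q$ and the resulting splitting are from [6]. The contraction argument is Doeblin's, and its weighted supremum norm version underlies [10, Chapter 16]. The treatment of Gibbs updates as projections is classical (see, e.g. [9]). Lemma 1 is a known device; see [2], [5, Lemma 2.9], and [18]. What we have not found elsewhere is the use of the $L^2$ norm of $|Q^N-\Pi|$ in Theorem 1.

Section 2 contains the notation and the comparison theorem, and Section 3 deduces the result of [6]. Section 4 records some extensions which the main proof does not need.

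**Remark 1.** Like [6, Theorem 5], our results are qualitative, and we make no attempt to optimise the total variation rate. The spectral gap inequality obtained in the original proof is recovered in Remark 3.

## 2. Preliminaries

### 2.1. Background about Markov chains

Let $(\mathcal Z,\mathcal F,\pi)$ be a probability space. We write $(\cdot,\cdot)$ for the inner product of the real space $L^2(\pi)$, and $\|\cdot\|$ both for its norm and for the operator norm on the whole of $L^2(\pi)$. Kernels act on functions by $Kg(z)=\int g(z')K(z,\mathrm dz')$, and $K\ge K'$ means that $K(z,A)\ge K'(z,A)$ for all $z$ and $A$. If $K\geq 0$ satisfies $K1=c$ and $\pi K=c\pi$ for a constant $c$, then $(Kg)^2\le cK(g^2)$ by the Cauchy–Schwarz inequality. Integrating gives
$$\|K\|\le c. \tag{1}$$

A Markov kernel $Q$ with $\pi Q=\pi$ is *geometrically ergodic* if there are a real-valued function $M$ and $t\in(0,1)$ such that, for $\pi$-almost every $z$,
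$$d_n(z):=\sup_{A\in\mathcal F}|Q^n(z,A)-\pi(A)|\le M(z)t^n,\qquad n\ge1. \tag{2}$$

Say that $Q$ *has a density* if $Q(z,\mathrm dz')=k(z,z')\pi(\mathrm dz')$ for a jointly measurable $k$. Then $Q^n$ has the density $k_n(z,z')=\int Q^{n-1}(z,\mathrm du)\,k(u,z')$, and
$$d_n(z)=\int\big(1-k_n(z,z')\big)^+\,\pi(\mathrm dz'). \tag{3}$$
In particular $d_n$ is measurable, so in (2) we may take $M$ to be the measurable, almost everywhere finite function $\sup_n t^{-n}d_n$.

**Lemma 1.** *Let $T$ be a bounded self-adjoint operator on $L^2(\pi)$, let $t>0$, and let $M\ge 0$ be measurable and almost everywhere finite. If $|T^ng|\le Mt^n\sup|g|$ almost everywhere, for all bounded measurable $g$ and all $n\ge1$, then $\|T\|\le t$.*

*Proof.* Let $g$ be bounded, with $\|g\|=1$, and suppose that $g$ vanishes outside $\{M\le m\}$ for some $m<\infty$. Since $\|T^ng\|^2=(g,T^{2n}g)$, we have both
$$\|T^ng\|^2\le\|T^{2n}g\|\qquad\text{and}\qquad\|T^ng\|^2\le m\,t^{2n}\sup|g|^2 .$$
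By induction, the first inequality gives $\|Tg\|^n\le\|T^ng\|$ for $n=1,2,4,8,\dots$. Inserting this in the second and taking $2n$th roots yields $\|Tg\|\le t$. Such functions $g$ are dense in the unit sphere of $L^2(\pi)$. ∎

### 2.2. A comparison theorem

**Theorem 1.** *Let $P$ and $Q$ be Markov kernels with invariant distribution $\pi$, and suppose that $P\ge\delta Q$ for some $\delta>0$. If $Q$ has a density, is geometrically ergodic, and satisfies $\|Q-\Pi\|<1$, then $P$ is geometrically ergodic.*

*Proof.* Let $E_n$ and $F_n$ be the nonnegative kernels with densities $|k_n-1|$ and $(1-k_n)^+$, respectively, so that
$$E_n=(Q^n-\Pi)+2F_n .$$
The density of $F_n$ lies in $[0,1]$, and so is at least its own square. The Cauchy–Schwarz inequality and (3) therefore give $(F_ng)^2\le d_n\|g\|^2$. Since $Q^n-\Pi=(Q-\Pi)^n$, it follows that
$$\|E_n\|\le\|Q-\Pi\|^n+2\sqrt{\pi(d_n)} .$$
The right-hand side tends to 0, by (2) and bounded convergence. Fix $N$ with $\|E_N\|<1$.

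Put $\varepsilon=\delta^N$ and $R=P^N-\varepsilon Q^N$. Then $R\ge0$, $R1=1-\varepsilon$, and $\pi R=(1-\varepsilon)\pi$. By (1), the nonnegative kernel $S=\varepsilon E_N+R$ satisfies
$$\|S\|\le\varepsilon\|E_N\|+1-\varepsilon<1 .$$
If $g$ is bounded and $\pi(g)=0$ then, at every point of $\mathcal Z$,
$$|P^Ng|=|\varepsilon(Q^N-\Pi)g+Rg|\le S|g| .$$
The function $P^Ng$ is again bounded with mean 0, so $|P^{Nj}g|\le S^j|g|$ for all $j\ge0$. Write $n=Nj+i$ with $0\le i<N$, and take $g=P^i(\mathbf 1_A-\pi(A))$. As $|g|\le1$, we obtain
$$\sup_{A\in\mathcal F}|P^n(z,A)-\pi(A)|\le S^j1(z). \tag{4}$$

Choose $r\in(0,1)$ with $r^N>\|S\|$, and let $G=\sum_{j\ge0}r^{-Nj}S^j1$. Then $\|G\|\le\sum_j(\|S\|/r^N)^j<\infty$, so $G$ is finite almost everywhere. The right-hand side of (4) is at most $G(z)r^{Nj}\le r^{-N}G(z)\,r^n$, as required. ∎

### 2.3. The Markov chain kernels

The setting is that of [6]. The space $\mathcal Z=\mathcal X\times\mathcal Y$ carries a product $\mu_X\times\mu_Y$ of $\sigma$-finite measures, with respect to which $\pi$ has a density $f$. The marginal densities $f_X$ and $f_Y$ are positive and finite, and $f_{X|Y}=f/f_Y$ and $f_{Y|X}=f/f_X$. The two Gibbs updates are
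$$Ug(x,y)=\int g(x,y')f_{Y|X}(y'\mid x)\,\mu_Y(\mathrm dy'),\qquad Vg(x,y)=\int g(x',y)f_{X|Y}(x'\mid y)\,\mu_X(\mathrm dx').$$
These are the conditional expectations given $X$ and given $Y$. They are therefore orthogonal projections on $L^2(\pi)$, and $U\Pi=\Pi U=V\Pi=\Pi V=\Pi$.

Let $H$ be the kernel of step 2 of Algorithm 1. We set $\alpha=1$ when its denominator vanishes; within Algorithm 1 this case has probability 0. The product $f_{X|Y}(x\mid y)q(x'\mid x,y)\alpha(x',x,y)$ is symmetric in $x$ and $x'$, so $\pi H=\pi$. Thus
$$P_{\rm DUGS}=UV\qquad\text{and}\qquad P_{\rm CMH}=UH$$
both leave $\pi$ invariant. To say that $w$ is *bounded* is to say that, for some $\delta>0$,
$$q(x'\mid x,y)\ge\delta f_{X|Y}(x'\mid y)\qquad\text{for all }x,x',y. \tag{5}$$

## 3. Geometric ergodicity of the CMH sampler

**Theorem 2.** ([6, Theorem 5].) *In the setting of Section 2.3, suppose that (5) holds and that $P_{\rm DUGS}$ is geometrically ergodic. Then $P_{\rm CMH}$ is geometrically ergodic.*

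*Proof.* We verify the hypotheses of Theorem 1 for $P=UH$ and $Q=UV$.

*Domination.* Applying (5) to each term of the minimum gives
$$q(x'\mid x,y)\,\alpha(x',x,y)=\min\Big\{q(x'\mid x,y),\ f_{X|Y}(x'\mid y)\frac{q(x\mid x',y)}{f_{X|Y}(x\mid y)}\Big\}\ge\delta f_{X|Y}(x'\mid y).$$
If the denominator of $\alpha$ vanishes, the same lower bound is just (5). Hence $H\ge\delta V$, and so $P\ge\delta Q$.

*Density.* The kernel $Q$ has the density $k((x,y),(x',y'))=f(x,y')/[f_X(x)f_Y(y')]$.

*Norm.* The operator $T=UVU-\Pi$ is self-adjoint, and $T^n=(Q^n-\Pi)U$ because $U^2=U$. By (2), $|T^ng|\le2Mt^n\sup|g|$ almost everywhere, so Lemma 1 gives $\|T\|\le t$. Finally, $T=(Q-\Pi)(Q-\Pi)^*$ because $V^2=V$. Therefore $\|Q-\Pi\|^2=\|T\|\le t<1$. ∎

**Remark 2.** The proof of Theorem 1 also shows that $P_{\rm CMH}$ satisfies (2) with a function $M\in L^2(\pi)$.

**Remark 3.** Let $R=P-\delta Q$. Then $PU-\Pi=\delta T+R(U-\Pi)$, and (1) gives
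$$1-\|PU-\Pi\|\ge\delta(1-\|T\|).$$
The operators $PU-\Pi$ and $T$ are the centred transition operators of the two embedded $X$-chains, extended by 0 on the kernel of $U$. This is therefore the spectral gap inequality behind the proof in [6].

## 4. Extensions

Theorem 1 asks nothing of $P$ beyond invariance and domination, so it covers other variants of the sampler. Results of this kind in $L^2$ can be found in [12, Section 5].

**Corollary 1.** *Under the assumptions of Theorem 2, the following kernels are geometrically ergodic:*

(i) *$H'H$, where $H'$ is a Metropolis–Hastings update of $Y$ whose weight function is also bounded;*

(ii) *the random-scan kernel $P_{\rm RCMH}=pU+(1-p)H$, for any $p\in(0,1)$.*

*Proof.* As in Section 3, $H'\ge\delta'U$ for some $\delta'>0$. Hence $H'H\ge\delta'\delta\,UV$ and $P_{\rm RCMH}^2\ge p(1-p)\delta\,UV$, and Theorem 1 applies to both. Geometric ergodicity passes from $P_{\rm RCMH}^2$ to $P_{\rm RCMH}$, since the total variation distance to $\pi$ is nonincreasing in $n$. ∎

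When $Q$ is reversible, the density can be dispensed with. On countably generated spaces this gives the general comparison theorem [6, Theorem 1(ii)], with no need for $P$ to be reversible.

**Theorem 3.** *Suppose that $\mathcal F$ is countably generated, and that $Q$ is geometrically ergodic and reversible with respect to $\pi$. Then every Markov kernel $P$ with $\pi P=\pi$ and $P\ge\delta Q$ for some $\delta>0$ is geometrically ergodic.*

*Proof.* We use the standard fact that, on a countably generated space, the part of a Markov kernel which is absolutely continuous with respect to $\pi$ has a jointly measurable density [14, Chapter 1]. Let $k_n$ be this density for $Q^n$. Formula (3) remains valid, so Lemma 1 applies to $T=Q-\Pi$ and gives $\|Q-\Pi\|<1$.

Let $F_n$ have density $(1-k_n)^+$, and define $E_n=Q^n-\Pi+2F_n$. Then $E_n$ is the sum of the singular part of $Q^n$ and the kernel with density $|k_n-1|$. Thus $E_n\ge0$ and $|(Q^n-\Pi)g|\le E_n|g|$ for bounded $g$. The proof of Theorem 1 now applies word for word. ∎
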